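# THE COMPUTATIONAL COMPLEXITY OF BAYESIAN ROBUSTNESS WITH RESPECT TO A CONTAMINATED NORMAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an i.i.d. location model whose density is an $\epsilon$-contamination of the standard normal by an arbitrary symmetric unimodal density. Here $\epsilon\in(0,1)$ is a fixed rational, and the location $\theta$ has the Lebesgue prior. Shyamalkumar (1996) proposed finitely exchangeable relaxations for evaluating lower posterior probabilities over this class. We determine the worst case complexity of evaluating the lower posterior probability of $\theta\le0$, by any method, from $n$ distinct rational observations in $[-1,1]$. Deciding whether it is nearly 0 or nearly 1 is NP-complete, even if each observation has $O(\log n)$ digits. Locating it to a prescribed number of digits is NEXP-complete, which rules out a polynomial time algorithm without any unproved hypothesis. We also show that, at a fixed sample size, the exchangeable relaxations can need a level exponential in the length of the data. In contrast, normal scale mixture contaminants admit an $n^{O(\log^2n)}$ algorithm when the data have $O(\log n)$ digits and magnitude $O(\sqrt{\log n})$ and the accuracy is inverse polynomial.

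KEY WORDS: Sensitivity, $\epsilon$-contamination, Symmetric unimodal, Finite exchangeability, NEXP-completeness.

## 1 Introduction

A robust Bayesian analysis is of use only if the range of the posterior quantity can be evaluated. For classes of priors this is often easy. Sivaganesan & Berger (1989), for instance, reduce symmetric unimodal contamination of a prior to a search over one real variable. A sampling density enters the posterior once for every observation, and no comparable reduction has been available for it.

Box & Tiao (1962) and Pericchi & Pérez (1994) work with parametric or finite classes of models. Lavine (1991) treats nonparametric classes, but lets the model be chosen separately for each parameter value. Shyamalkumar (1996) keeps the location structure. He writes the problem as the optimization of a ratio of expectations over i.i.d. laws, and relaxes these to $N$-exchangeable laws. When the denominator is bounded away from zero, the bounds converge as $N\to\infty$ by a theorem of Diaconis & Freedman (1980). In his examples, with two and four observations, they are exact or nearly so. It is natural to ask whether this method, or some other, remains feasible for larger samples.

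Related work does not settle this. Bellec & Fritz (2024) and Zaytsev & Bellec (2026) use exchangeable and semidefinite bounds to study particular extremal problems for i.i.d. laws. Owhadi, Scovel & Sullivan (2015) show that posterior ranges can be very wide, which is a separate matter from their being hard to find. The closest results we know concern general inputs. Optimizing an arbitrary expectation over i.i.d. laws is NP-hard by the theorem of Motzkin & Straus (1965), and so is inference in credal networks; see Mauá et al. (2014). There the hard instance is written into the objective function or the network.

In this paper the class of models, the prior and the hypothesis are all fixed, and the parameter is one dimensional. The class and the prior are those of Example 2 of Shyamalkumar (1996), and the hypothesis is $\theta\le0$. We show that his reduction can be reversed: a ratio of expectations of positive integer valued functions, maximized over i.i.d. laws on a finite set, is approximated by the upper posterior odds of a suitable data set (Theorem 3.1). Our main result, Theorem 3.3, is that the lower posterior probability is NP-complete at fixed accuracy and NEXP-complete when the number of digits is part of the input. The second statement gives an unconditional lower bound for every algorithm and every system of certificates. These are worst case results. The data sets are tightly clustered, and we make no claim about typical samples.

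The main obstacle is that one has very little to build with. Every observation affects the likelihood at every $\theta$, the prior cannot be used to exclude any region, and the contaminant may be unbounded and act on any scale. We encode monomials as clusters of observations. We then add further observations so that, for all contaminants simultaneously, the unwanted interactions either are negligible or favour $\theta\le0$.

## 2 Notations

We fix a rational $\epsilon\in(0,1)$. The letters $c,C$ denote positive constants depending only on $\epsilon$, unless otherwise stated. The standard normal density is $\varphi$. A *profile* is an even nonnegative function which is finite and nonincreasing on $(0,\infty)$. Let
$$\mathcal F=\Big\{(1-\epsilon)\varphi+\epsilon q:\ q\text{ a profile},\ \int q=1\Big\}.$$

A *data set* $x$ consists of $n\ge2$ distinct rationals in $[-1,1]$, written over a common denominator $Q$. Its length $|x|$ is of order $n\log(2Q)$. We put
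$$L_f(\theta)=\prod_{i=1}^nf(x_i-\theta),\qquad P_f=\frac{\int_{-\infty}^0L_f}{\int L_f},\qquad O_f=\frac{\int_0^\infty L_f}{\int_{-\infty}^0L_f}.$$
The lower probability is $\underline P=\inf_{\mathcal F}P_f$ and the upper odds are $\overline O=\sup_{\mathcal F}O_f$. Thus $\underline P=1/(1+\overline O)$.

For $f\in\mathcal F$ and $0<r<r'$,
$$f(r)\le\frac1{2r},\qquad f(r)-f(r')\ge(1-\epsilon)\big(\varphi(r)-\varphi(r')\big).\tag{1}$$
So at most one factor of $L_f$ exceeds $Q$, and the posterior is proper. Let $a=(1-\epsilon)\varphi(2)$ and, for $0<\tau\le1$, let $X(\tau)=1+\lceil1/(a^2\tau)\rceil$. For $|\theta|>1$ we have $L_f(\theta)\le f(|\theta|-1)^n$. Applying (1) to $n-1$ of these factors gives the second of the bounds
$$\int_{-1}^0L_f\ge a^n,\qquad\int_{|\theta|>X(\tau)}L_f\le\tau^{n-1}a^n.\tag{2}$$

By the *lower probability problem* we mean the following. We are given $x$ and rationals $p$ and $\delta>0$, in binary, with the promise that either $\underline P\le p$ or $\underline P\ge p+\delta$. We must decide whether $\underline P\le p$. NP and NEXP are nondeterministic polynomial and exponential time, and completeness refers to polynomial time many-one reductions between promise problems. For these classes, see Papadimitriou (1994).

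Let $w\ge4$ be an integer. A *form* of degree $d$ is a nonempty finite sum
$$A(u,t)=\sum_j\prod_{l=1}^du(s_{jl}-t),\qquad-1\le t\le1,$$
where $u$ is a profile and the $s_{jl}$ are rationals with $2\le|s_{jl}|\le w$. Terms and factors may be repeated.

## 3 Main Result

We first construct a data set whose posterior odds imitate the ratio of two forms.

Let $A,B$ be forms of degree $d$, with $J$ terms between them, in which all $s_{jl}$ are multiples of $1/Q_0$. Let $\delta\le1/8$ be the reciprocal of an integer. Let $1/\rho$ be any integer exceeding $(Jdw/\delta)^{C_2}$, and set
$$M=C_1J^3\lceil\log_2(1/\delta)\rceil,\quad K=d+M,\quad k=d+4K,\quad\eta=\frac\delta{kQ_0},$$
$$G=4kJ,\quad\Lambda=4(J+1)G,\quad D=\frac1{20J},\quad h=8w\rho.$$
The integer $C_1$ is chosen large in Lemma 3.1, and $C_2$ is chosen large afterwards.

*Clusters.* To each term of $A$ or $B$ we attach a set of $k$ numbers. It contains the $4K$ *markers* $\pm(w-1+l\eta)$, $1\le l\le2K$. It also contains the $d$ numbers $s_{jl}$, the $l$-th being moved by $(2K+l)\eta$, away from zero for $A$ and towards zero for $B$. The displacements are distinct and at most $\delta/Q_0$, so the $k$ numbers are distinct.

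*Guards.* For each $A$-cluster $S$, obtain $S^+$ by replacing $-(w-1+l\eta)$ with $w+1+l\eta$ for $l\le K$. Obtain $S^-$ by replacing $w-1+l\eta$ with $-(w+1+l\eta)$ for $l\le K$. The first replacement brings the points nearer to every $t>1$, and the second brings them nearer to every $t<-1$.

*Placement.* To put a set $S$ at *site* $z$ is to take the points $hz+\rho s$, $s\in S$. A *ruler point* at site $z$ is the point $hz$. The data consist of two groups.

- The *near group* has the $i$-th $A$-cluster at $z_i=iG+\frac12$, the $j$-th $B$-cluster at $-4\Lambda+j-\frac12$, and ruler points at the integers from $-5\Lambda$ to $-3\Lambda$.
- For the *far group*, put the guards $S^+$ and $S^-$ of the $i$-th $A$-cluster at $z_i$ and $z_i+1$, and ruler points at the integers from $0$ to $8\Lambda+M$. Then apply the reflection $y\mapsto-D-y$.

As $\rho$ is small, the near group lies in $(-D/2,D/2)$ and the far group in $[-3D/2,-D]$. The $A$-clusters lie in $[hG,h\Lambda/4]$. An interval of length $2w\rho$ meets at most one cluster, guard or ruler point. If the groups have $n_0$ and $n_1$ points then, since $\Lambda\le24kJ^2$,
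$$n_0\le3\Lambda,\qquad n_1-n_0\ge M,\qquad n\le12\Lambda+M,\qquad nD^2\le k.\tag{3}$$
So $n$ does not depend on $\rho$ and is polynomial in $J,d$ and $\log(1/\delta)$. We can take $Q=20JkQ_0/(\delta\rho)$.

The *window* of a cluster at site $z$ is $\{hz+\rho t:|t|\le1\}$. The markers contribute to the likelihood there through
$$Z(u,t)=\prod_{l=1}^{2K}u(w-1+l\eta-t)\,u(w-1+l\eta+t).$$

**Lemma 3.1** *For this data set,*
$$\overline O\le\delta+\sup_u\frac{\int_{-1}^1Z(u,t)A(u,t)\,dt}{\int_{-1}^1Z(u,t)B(u,t)\,dt},$$
*the supremum being over strictly positive profiles.*

PROOF. Fix $f\in\mathcal F$ and let $u(r)=f(\rho r)$. We use the following observation twice. If a bijection $y\mapsto y'$ between two sets satisfies $|y'-\theta'|\le|y-\theta|$, then $\prod f(y-\theta)\le\prod f(y'-\theta')$.

*The windows.* Let $\theta$ lie in the window of an $A$-cluster and $\theta'$ in that of a $B$-cluster. We match the data outside the first cluster with the data outside the second. Let $n_A\le kJ$ be the number of points in $A$-clusters, and measure distances in units of $h$.

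- Each far point goes to itself. It lies to the left of $\theta'$, and $\theta'<\theta$.
- The other $n_A-k$ points of $A$-clusters are at least $G-1\ge kJ$ from $\theta$. They go to the first $n_A-k$ ruler points to the right of $\theta'$.
- The $n_A$ leftmost near ruler points are at least $5\Lambda-kJ$ from $\theta$. They go to the points of the $A$-clusters, which are within $4\Lambda+\Lambda/4$ of $\theta'$.
- The unmatched points of both sets are at least $3\Lambda$ from $\theta$ and at most $2\Lambda$ from $\theta'$. We match them arbitrarily.

Hence there is a number $b_f>0$ such that the product of the factors from outside the cluster is at most $b_f$ on all $A$-windows and at least $b_f$ on all $B$-windows. In view of the directions in which the $s_{jl}$ were moved,
$$\int_{A\text{-windows}}L_f\le\rho b_f\int_{-1}^1ZA,\qquad\int_{-\infty}^0L_f\ge\rho b_f\int_{-1}^1ZB.\tag{4}$$

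*The remaining positive $\theta$.* Let $z_i$ be the site of an $A$-cluster nearest to $\theta/h$, and write $\theta=hz_i+\rho t$. Put $\iota=0$ if $t>1$ and $\iota=1$ if $t<-1$, and let $\theta'=-D-\theta-h\iota$. We now match the whole data set with itself.

The $i$-th $A$-cluster goes to its guard at site $z_i+\iota$.

Consider the other near points. Those in $A$-clusters are at least $h(G/2-1)\ge hkJ$ from $\theta$, and the rest are at least $3h\Lambda\ge hn_0$ from it. So the $m$-th nearest is at distance at least $hm$. The far ruler point with site $z+\iota$ is at distance $|\theta-hz|$ from $\theta'$. If $\theta/h\le4\Lambda$, we send the $m$-th nearest point to the ruler point with $z=\lfloor\theta/h\rfloor+m$. Otherwise we use any distinct integers $z\in[\Lambda,4\Lambda]$.

Next take $n_0$ far ruler points with sites at least $\Lambda$. They are at least $\theta+D+h\Lambda$ from $\theta$. They go to the near points, all of which are within that distance of $\theta'$.

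There remain $n_1-n_0\ge M$ far points on each side of the matching. Every far point is at least $\theta+D$ from $\theta$ and at most $\theta+D/2$ from $\theta'$. Therefore
$$L_f(\theta)\le\Big(\frac{f(\theta+D)}{f(\theta+D/2)}\Big)^ML_f(\theta').$$
For $\theta\le X=X(1/2)$, (1) bounds the ratio by
$$1-D(1-\epsilon)(D/2)^2\varphi(X+1)=1-cD^3.$$
For each $\iota$, the map $\theta\mapsto\theta'$ is an isometry into $(-\infty,0)$. Using (2) for $\theta>X$, we find that the remaining positive $\theta$ contribute at most
$$\big(2e^{-cD^3M}+2^{1-n}\big)\int_{-\infty}^0L_f.$$
The bracket is at most $\delta$ if $C_1$ is large. Together with (4), this proves the lemma. □

**Lemma 3.2** *Let $u$ be a profile with $u\le2$, $u=1$ on $[w-2,w]$ and $u=0$ on $(w,\infty)$. For $|r|\ge1$ put $u_-(r)=u(|r|+\delta)$ and $u_+(r)=u(|r|-\delta)+\delta$. Then, for the same data set,*
$$\overline O\ge(1-\delta)\,\frac{\int_{\delta-1}^{1-\delta}A(u_-,t)\,dt}{\int_{-1}^1B(u_+,t)\,dt}.$$

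PROOF. Take $q(y)$ proportional to $u(y/\rho)$. Then
$$f(y)=(1-\epsilon)\varphi(y)\big[1+He^{y^2/2}u(y/\rho)\big],\qquad H\ge\frac\epsilon{4w\rho}.$$
We drop a constant factor, so that $L_f$ is the product of $n$ such brackets and $L_0(\theta)=\exp(-n(\theta-\bar x)^2/2)$. By (3), the minimum $\ell$ of $L_0$ over all windows is at least $e^{-2k}$. Over the windows, $\log L_0$ varies by at most $12nD\Lambda h$. For large $C_2$ we have $1/H\le\delta$, and each of
$$e^{12nD\Lambda h},\qquad e^{k\rho^2w^2/2},\qquad(1+1/H)^{4K}$$
is at most $1+\delta/4$.

In a window, the value of $u$ at each marker is at most 1, and equals 1 if $|t|\le1-\delta$. Hence
$$\int_0^\infty L_f\ge\rho\ell H^k\int_{\delta-1}^{1-\delta}A(u_-,t)\,dt,\qquad\int_{B\text{-windows}}L_f\le(1+\delta/4)^3I,$$
where
$$I=\rho\ell H^k\int_{-1}^1B(u_+,t)\,dt\ge\rho e^{-2k}H^k\delta^d.$$

If $\theta\le0$ is in no $B$-window, at most $k-K$ observations lie within $\rho w$ of it. Indeed a $B$-cluster loses $2K$ markers when $|t|>1$, and a guard contains two groups of $K$ points more than $2w\rho$ apart. Each bracket is at most $3H$ and $\int L_0\le1$, so these $\theta$ contribute at most $(3H)^{k-K}$. Since $k\le5K$, $d\le K$ and $K\ge2$,
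$$\frac{(3H)^{k-K}}I\le\frac1\rho\Big(\frac{(3e^2)^5}{\delta H}\Big)^K\le\frac{Cw}{\delta^2H}\le\frac\delta8$$
for large $C_2$. Thus $\int_{-\infty}^0L_f\le(1+\delta)I$, and the lemma follows. □

These two lemmas reverse the reduction of Shyamalkumar (1996).

**Theorem 3.1** *Let $m\ge2$, let $\psi,\chi:\{1,\dots,m\}^\nu\to\{1,\dots,H\}$, and let $\tau\in(0,1)$. In time polynomial in $m^\nu$, $H$ and $1/\tau$ one can construct a data set such that*
$$\Big|\,\overline O-\sup_P\frac{\int\psi\,dP^\nu}{\int\chi\,dP^\nu}\Big|\le\tau,$$
*where $P$ ranges over the laws on $\{1,\dots,m\}$. Moreover $n\ge m$, and both $n$ and $Q$ are polynomially bounded in the same quantities.*

PROOF. Call the supremum $R$, so that $R\le H$. Mixing a maximizer with the uniform law gives a law $P^*$ with ratio at least $R-\tau/2$ and all masses at least $\kappa=\tau/(4\nu mH^2)$.

Let $\mu=m\lceil\log_2(1/\kappa)\rceil$ and $w=4m+8$. Write $u_v=u(4v-t)$ and $y_v=(u_{v+1}/u_v)^\mu$, and define
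$$A=\prod_{v=1}^mu_v^{\mu\nu}\sum_{i_1,\dots,i_\nu}\psi(i_1,\dots,i_\nu)\,y_{i_1}\cdots y_{i_\nu}.$$
Define $B$ in the same way from $\chi$. These are forms of degree $d=m\mu\nu$. For each positive $u$ and each $t$, $A/B$ is the ratio of expectations under the law proportional to $(y_v)$. So $\overline O\le R+\delta$ by Lemma 3.1.

Now put $u^*_{m+1}=1$ and $u^*_v=u^*_{v+1}P^*(v)^{-1/\mu}$. Then $u_1^*\le\kappa^{-m/\mu}\le2$. Let $u$ equal $u_1^*$ on $[0,2]$, $u^*_v$ on $(4v-2,4v+2]$ for $v\le m$, 1 on $(4m+2,w]$, and 0 beyond. Lemma 3.2 gives
$$\overline O\ge(1-\delta)^2(1+\delta)^{-d}(R-\tau/2).$$
It remains to take $1/\delta=\lceil8dH/\tau\rceil$ and the smallest permitted $1/\rho$. □

The next lemma supplies the upper bounds on the complexity. Call $f=(1-\epsilon)\varphi+\epsilon q$ *admissible* if $q$ is a profile with $\int q\le1$. The bounds (1) and (2) still hold for such $f$.

**Lemma 3.3** *Every admissible $f$ has $P_f\ge\underline P$. For each $\delta\in(0,1)$, some admissible $f$ with $P_f\le\underline P+\delta$ has for $q$ a rational step function of description length polynomial in $|x|$ and $1/\delta$. For any step function of such length, $P_f$ can be evaluated within $\delta$ in time polynomial in $|x|$ and $1/\delta$.*

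PROOF. For the first claim, spread the missing mass uniformly on $[-\alpha,\alpha]$. As $\alpha\to\infty$ the likelihood converges to $L_f$ in $L^1$, because $n\ge2$.

Put $\tau=\delta/20$ and $X=X(\tau)$. Choose $f\in\mathcal F$ with $p=P_f\le\underline P+\tau$, and let
$$\Gamma(g)=\int_{-X}^X(1_{\theta\le0}-p)L_g(\theta)\,d\theta.$$

We first make $q$ bounded. Let $0<t<r<1/(2Q)$. The points $\theta$ at distance $t$ from $\mathbb Z/Q$ contribute $f(t)\Gamma_1(t)+\Gamma_0(t)$ to the integrand of $\Gamma(f)$. Here $\Gamma_0,\Gamma_1$ are fixed polynomials in the values $f(j/Q\pm t)$, $j\ge1$, all of which are at most $Q$. Choose $t^*\in(0,r)$ with
$$\Gamma_1(t^*)\int_0^rf\le\int_0^rf\,\Gamma_1.$$
Replace $q$ on $[0,r)$ by its average there. For $j\ge1$ and $0<t<r$, replace $q(j/Q\pm t)$ by $q(j/Q\pm t^*)$. This preserves monotonicity and adds at most $4rQ$ to the mass, so we divide by $1+4rQ$. Since $\varphi$ is Lipschitz, the resulting admissible $g$ satisfies
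$$\Gamma(g)\le\Gamma(f)+r(CQX)^{Cn}.$$
The last term is at most $\tau a^n$ for some $r$ with $\log(1/r)$ polynomial in $|x|$ and $\log(1/\delta)$. By (2), $P_g\le p+3\tau$. The new $q$ is at most $1/(2r)$.

Next round the values of $q$ down to $\lceil\log_2(n/\tau)\rceil+1$ significant binary digits. This changes the likelihood by a relative amount at most $\tau$. Set $q$ to zero beyond $X+1$ and wherever it is below $\beta$, and round its jump points down to multiples of $\beta$. This changes the likelihood by at most $\beta(CX/r)^{Cn}$ in $L^1[-X,X]$, which is at most $\tau a^n$ with $\log(1/\beta)$ polynomial. The result has $O((n/\tau)\log(1/r\beta))$ steps, and proves the second claim.

Finally, on $[-X,X]$ the log likelihood is Lipschitz between its jumps, with constant $n(X+1)$. Riemann sums of polynomial size, together with (2), give the third claim. □

The hardness proofs start from three known results.

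**Theorem 3.2**

*(a) (Motzkin & Straus, 1965.) Let a graph have independence number $\alpha$. The minimum, over laws on its vertices, of the probability that two i.i.d. vertices are equal or adjacent is $1/\alpha$.*

*(b) (Håstad, 1999; Zuckerman, 2007.) For graphs on $m$ vertices it is NP-hard to distinguish $\alpha\ge m^{3/4}$ from $\alpha\le m^{1/4}$.*

*(c) (See Papadimitriou, 1994, Chapter 20; van Emde Boas, 1997.) The following problem is NEXP-complete. Given a finite set of tiles, horizontal and vertical compatibility relations, an initial tile, and a power of two $T$ written in binary, decide whether the $T\times T$ square has a compatible tiling with the initial tile at the origin.*

We can now prove the main result.

**Theorem 3.3** *Fix a rational $\epsilon\in(0,1)$.*

*(i) There is $c>0$ such that it is NP-hard to distinguish data sets with $\underline P\le n^{-c}$ from data sets with $\underline P\ge1-n^{-c}$, even among those with $Q\le n^{1/c}$ and $n^c>2$. For each fixed rational $\delta\in(0,1)$, the lower probability problem is NP-complete.*

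*(ii) When $\delta$ is part of the input, the lower probability problem is NEXP-complete.*

PROOF. By Lemma 3.3, applied with $\delta/4$, the problem is solved by guessing a step function and evaluating $P_f$, in time polynomial in the input length and $1/\delta$. This gives membership in NP and in NEXP respectively.

(i) Given a graph, apply Theorem 3.1 with $\nu=2$, $\tau=1/m$, $\psi=\lceil\sqrt m\rceil$ and
$$\chi(i,j)=1+m\,1\{i=j\text{ or }i,j\text{ are adjacent}\}.$$
By Theorem 3.2(a) the supremum is $\lceil\sqrt m\rceil/(1+m/\alpha)$. In the two cases of Theorem 3.2(b), this is at least $m^{1/4}/2$ or at most $2m^{-1/4}$. Since $m\le n$ and $n,Q\le m^C$, the first claim follows. For the second, take $p=(1-\delta)/2$.

(ii) The idea is to write an exponentially large tiling into the jumps of the contaminant. A short form checks one position of the tiling for each $t$, and integration over $t$ checks them all.

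*Step 1: a periodic formula.* This step is a standard encoding; compare Marathe et al. (1998). Given a tiling instance, attach to each $i\in\mathbb Z$ bits describing a tile and a counter in $\{0,\dots,T^2-1\}$. At $i$ we require the following.

- The counter at $i+1$ is the counter at $i$ plus one, modulo $T^2$.
- If the counter is 0, the tile is the initial tile.
- Unless the counter is $T-1$ modulo $T$, the tiles at $i$ and $i+1$ are horizontally compatible.
- If the counter is below $T^2-T$, the tiles at $i$ and $i+T$ are vertically compatible.

After adding auxiliary bits, there are polynomially many bits at each index, say $m$. The requirement at $i$ becomes a fixed conjunction of polynomially many clauses of three literals, each literal being read at an index $i+e$ with $e\in\{0,1,T\}$.

If a tiling exists, the clauses can be satisfied at all $i\in\mathbb Z$. Conversely, if they hold at $2T^2$ consecutive indices, the counter runs through a full cycle starting from 0, and a tiling exists.

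*Step 2: the forms.* Number the literals $\ell=1,\dots,2m$, and write $\bar\ell$ for the negation of $\ell$. Let $\lambda=1/(16T^2)$, and let $\nu$ be the least integer with $2^\nu\ge8m/\lambda$. Put
$$\gamma=2^{-\nu-1},\qquad r_\ell=4(\nu+1+\ell),\qquad w=r_{2m}+7.$$
For a profile $u$, define the following functions of $t$:
$$U=u(2+t),\qquad V=u(w-3+t),\qquad W_\pm=V-u(w\pm t),$$
$$E_j=u(4j+t)-u(4j+4+t),\qquad Y_\ell=u(r_\ell+t)-u(r_\ell+\lambda+t).$$
All are nonnegative. Hence so is every summand of
$$\begin{aligned}S={}&U\Big[(U-2V)^2+(U-8E_1)^2+\sum_{j=1}^{\nu-1}(E_j-2E_{j+1})^2+\sum_\ell(Y_\ell+Y_{\bar\ell}-E_\nu)^2+W_+W_-\Big]\\&+\sum_{\text{clauses}}\ \prod_{(\ell,e)\in\text{clause}}Y_{\bar\ell}(t+e\lambda).\end{aligned}$$
Expand $S$ without cancelling, and write $S=B-A$, where $B$ collects the terms with a plus sign. Then $A$ and $B$ are forms of degree 3. They have polynomially many terms, say $J$, and $Q_0=1/\lambda$. Also $U^3\le B\le JU^3$.

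For a large integer $C_3$, set
$$\xi=\Big(\frac{\gamma\lambda}{C_3J}\Big)^4,\qquad\Delta=\frac{\xi^2\lambda}{109J}.$$
Carry out the construction with $\delta=\xi^3$ and the smallest permitted $1/\rho$. The data set has polynomial length and is produced in polynomial time. We have $\xi\le(\gamma/18)^2$. Since $K\le CJ^3\log(1/\xi)$, we also have $24K\xi\le1$.

*Step 3: if a tiling exists, then $\overline O\ge1-\Delta/4$.* Take bits satisfying all the clauses. Let $u$ be the step profile, left continuous on $(0,\infty)$, which starts at 2 and drops

- by $2^{-j-1}$ at $4j+2$, for $1\le j\le\nu$;
- by $\gamma$ at $r_\ell+i\lambda$, whenever $|i|\lambda\le3/2$ and $\ell$ is true at index $i$;
- to the value 1 at $w-5$, and to 0 at $w$.

The drops of the first two kinds total less than $1/2+4m\gamma/\lambda<1$, so this is a profile as in Lemma 3.2.

For $|t|\le1$ we have $U=2$, $V=1$, $E_j=2^{-j-1}$ and $W_+W_-=0$. Further, $Y_\ell(t+e\lambda)$ is $\gamma$ or 0 according as $\ell$ is true or false at index $\lceil t/\lambda\rceil+e$. So $S=0$, and $\int_{-1}^1A=\int_{-1}^1B\ge16$.

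Since $u$ has variation 2 on $(0,\infty)$, both integrals in Lemma 3.2 are within $CJ\delta$ of this common value. Hence $\overline O\ge1-CJ\delta\ge1-\Delta/4$.

*Step 4: if no tiling exists, then $\overline O\le1-3\Delta/4$.* Let $u$ be any positive profile. Call $t\in[-1,1]$ *good* if $S(t)\le\xi^2U(t)^3$, and *bad* otherwise.

At a good point, each squared expression in $S$ has absolute value at most $\xi U$. So $V\ge U/3$, and by induction $E_j\ge(2^{-j-2}-\xi)U$. It follows that
$$\max(Y_\ell,Y_{\bar\ell})\ge\gamma U/6.\tag{5}$$
By monotonicity, for good $t$ and every $t'\in[-1,1]$,
$$U(t')\ge V(t)\ge U(t)/3.\tag{6}$$

We claim that the bad points in $[1/8,3/8]$ have measure at least $\lambda$. If not, there is $t\in[1/8,1/8+\lambda)$ such that all $t_i=t+i\lambda$, $0\le i<4T^2$, are good. At index $i$, declare true the literal in each pair $\ell,\bar\ell$ with the larger value of $Y$ at $t_i$, breaking ties arbitrarily. Some clause fails at an index $i<2T^2$. By (5) and (6), its product in $S(t_i)$ is at least
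$$(\gamma/18)^3U(t_i)^3>\xi^2U(t_i)^3,$$
a contradiction.

We must also show that $u$ cannot place nearly all the weight $\omega=ZU^3$ on good points. This is the purpose of the term $W_+W_-$. Let $t_0$ be good. The smaller of $W_\pm(t_0)$ is at most $\xi U(t_0)$, so
$$u(w-|t_0|)\ge(1-3\xi)V(t_0).\tag{7}$$
Every factor of $Z(u,t_0)$ is at most $V(t_0)$. Let $t\in[1/8,3/8]$, and recall that $l\eta\le1/8$.

The factors $u(w-1+l\eta-t)$ of $Z(u,t)$ have argument at most $w-1$, so they obey the lower bound in (7). The factors $u(w-1+l\eta+t)$ have argument at most $w-\frac12$, so they obey it too if $|t_0|\le\frac12$. If $|t_0|>\frac12$, they are at least the corresponding factors $u(w-1+l\eta+|t_0|)$ of $Z(u,t_0)$. In both cases
$$Z(u,t)\ge(1-3\xi)^{4K}Z(u,t_0)\ge\tfrac12Z(u,t_0).$$
With (6) this gives $\omega(t)\ge\omega(t_0)/54$.

The good set has measure at most 2, so $\int_{\rm good}\omega\le(108/\lambda)\int_{\rm bad}\omega$. Consequently
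$$\int_{-1}^1ZS\ge\xi^2\int_{\rm bad}\omega\ge\frac{\xi^2\lambda}{109}\int_{-1}^1\omega\ge\Delta\int_{-1}^1ZB.$$
Lemma 3.1 now gives $\overline O\le1-\Delta+\delta\le1-3\Delta/4$.

Put $p=1/(2-\Delta/4)$. By Steps 3 and 4, $\underline P\le p$ if a tiling exists, and $\underline P\ge p+\Delta/8$ if none does. Both $p$ and $\Delta/8$ have polynomial length, so the reduction is complete. □

**Remark.** The hardness statements also hold for the bounded interval $[-1,0]$ in place of the half line. Our data lie in $[-0.1,0.1]$, so the posterior probability of $\theta<-1$ is at most $2f(0.9)^{n-1}/f(0.6)^n$. By (1) this is at most $Ce^{-cn}$, uniformly in $f$. As $n\ge M$, it is below the $\delta$ of the construction when $C_1$ is large.

## 4 Application to Bayesian Robustness

A statistician who reports that a conclusion is robust is asserting a lower bound on $\underline P$. He may obtain it from an exchangeable relaxation, a dual solution, a sum of squares identity, or any other certificate that can be checked mechanically. The following consequence of Theorem 3.3 covers all of these, and assumes no conjecture from complexity theory.

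**Corollary 4.1** *There is $c>0$ with the following properties.*

*(a) No deterministic algorithm evaluates $\underline P$ within $2^{-b}$, for all data sets $x$ and integers $b\ge1$, in time $O(2^{(|x|+b)^c})$.*

*(b) No nondeterministic algorithm, running in time $O(2^{s^c})$ on inputs $(x,p,\delta)$ of length $s$, accepts whenever $\underline P\ge p+\delta$ and never accepts when $\underline P\le p$.*

PROOF. Let $\mathcal L$ be the set of codes $z$ of nondeterministic machines which accept $z$ within $2^{|z|}$ steps. It belongs to NEXP. Compose the reduction of Theorem 3.3(ii) with an algorithm as in (b). If $c$ is small enough, we get a machine which accepts exactly the complement of $\mathcal L$, and runs within $2^{|z|}$ steps on long inputs. Applying it to a long code of itself gives a contradiction. An algorithm as in (a), with a smaller $c$, would give one as in (b). □

The first example shows directly how the exchangeable method can fail.

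**Example 1:** Let $f_\alpha\in\mathcal F$ have the uniform contaminant on $[-\alpha,\alpha]$. For $N\ge n$ and radii $\alpha=(\alpha_1,\dots,\alpha_N)$, let $L_\alpha(\theta)$ be the average of $\prod_if_{\alpha_{\sigma(i)}}(x_i-\theta)$ over all injections $\sigma:\{1,\dots,n\}\to\{1,\dots,N\}$. The level $N$ bound of Shyamalkumar (1996) is
$$\underline P^{(N)}=\inf_\alpha\frac{\int_{-\infty}^0L_\alpha}{\int L_\alpha}\le\underline P.$$
His error estimate depends on the data through a lower bound for the denominator. No estimate tending to zero can depend on $n$, $N$ and $\epsilon$ alone.

**Theorem 4.1** *Let $1/\delta\ge8$ be an integer. There are $n$ and $C$, depending only on $\epsilon$ and $\delta$, such that for every $N\ge n$ some data set of $n$ points, with $|x|\le C\log N$, has*
$$\underline P\ge1-2\delta\qquad\text{and}\qquad\underline P^{(N)}\le\delta.$$

PROOF. Constants in this proof may depend on $\delta$. Take $w=20$, $u_v=u(4v-t)$ and
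$$A=u_1u_2u_3u_4,\qquad B=\delta^{-1}(u_1^2u_4^2+u_2^2u_3^2).$$
Since $A/B\le\delta/2$, Lemma 3.1 gives $\underline P\ge1-2\delta$ for every permitted $\rho$.

Choose $k$ small radii, namely $6\rho,10\rho,14\rho,18\rho$ and $4K$ copies of $20\rho$. Let the other $N-k$ radii be 1. In the $A$-window with $|t|\le1/2$, the small radii can be assigned to the $k$ points of the cluster so that each uniform covers its point. At least a fraction $N^{-k}$ of the injections do this. Hence
$$\int_0^\infty L_\alpha\ge cN^{-k}\rho^{1-k}.$$

For $\theta\le0$, the $k$ small uniforms can never all cover distinct observations. By the proof of Lemma 3.2, $\theta$ would have to lie in a $B$-window. The markers are then more than $18\rho$ away, and use up the radii $20\rho$. In a cluster for $u_1^2u_4^2$, two further points are more than $14\rho$ away. In a cluster for $u_2^2u_3^2$, no point is within $6\rho$. So the assignment is impossible in both cases.

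Thus $L_\alpha\le C\rho^{1-k}$ on the set of $\theta\le0$ within $20\rho$ of an observation, which has measure at most $40n\rho$. The rest of the half line contributes at most $C$. It follows that $\underline P^{(N)}\le CN^k\rho$, and we take $1/\rho$ to be a large multiple of $N^k$. □

The second example shows that another standard nonparametric class of mixtures is far easier to handle, although its densities are also not uniformly bounded.

**Example 2:** Let $\mathcal F'\subset\mathcal F$ consist of the models with $q=\int\varphi_\sigma\,d\mu(\sigma)$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density and $\mu$ is any law on $(0,\infty)$. We now allow the data to lie in $[-R,R]$, with $R\ge1$. The proof below uses the moment matching device of Ghosal & van der Vaart (2001).

**Theorem 4.2** *For $n\ge2$ distinct observations in $[-R,R]$ with common denominator $Q$, and $\delta\in(0,1)$, the value $\inf_{\mathcal F'}P_f$ can be computed within $\delta$ in time*
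$$\exp\big(C(R^2+\log(nQ/\delta))^3\big).$$

PROOF. Put $\Omega=e^{R^2}nQ/\delta$. As in Lemma 3.3, allowing $\mu$ to have mass less than one does not change the infimum. Call a change *negligible* if it moves $P_f$ by at most $\delta/10$.

We have $f\ge\Omega^{-C}$ on $[-4R,4R]$ and $\int L_f\ge f(2R)^n$. For $X\ge3R$,
$$\int_{|\theta|>X}L_f\le\frac{f(2R)^{n-2}}{2X-2R}.$$
So truncation at some $X=\Omega^C$ is negligible. Suppose that $f$ changes by at most a small amount $\beta$. Then $L_f$ changes by a relative amount at most $n\beta\Omega^C$ for $|\theta|\le3R$, and by at most $n\beta(f(2R)+\beta)^{n-1}$ elsewhere. We can therefore fix $\beta$, a negative power of $\Omega$, so that changes of $f$ by $2\beta$ are negligible.

Let $r$ be a negative power of $\Omega$ much smaller than $\beta/Q^2$, and move the mass of $\mu$ below $r^2$ to $r^2$. Outside $(-r,r)$ this changes $f$ by at most $\beta$, which deals with all $\theta$ at distance at least $r$ from the data.

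On each interval $(x_i-r,x_i)$ or $(x_i,x_i+r)$, the sign of $\theta$ is constant. Since $|f'(y)|\le y^{-2}$, the product of the other $n-1$ factors is there within relative error $n\beta\Omega^C$ of one constant, both before and after the change. The remaining factor has integral $\int_0^rf\ge cr$, which changes by at most $e^{-1/(2r^2)}$. So the move is negligible. So is discarding the mass above $1/\beta$.

Write $\sigma=e^s$. For each real $y$, the function $s\mapsto e^{-s}\varphi(ye^{-s})$ is analytic, and is bounded by $e^{-\operatorname{Re}s}$ on $|\operatorname{Im}s|\le\pi/4$. Divide $[\log r^2,\log(1/\beta)]$ into $O(\log\Omega)$ intervals of length at most $1/2$. On each, a Taylor polynomial of degree $O(\log\Omega)$ approximates the function within $\beta$, uniformly in $y$.

By Carathéodory's theorem, some measure with $O(\log^2\Omega)$ atoms has the same moments in $s$ as $\mu$, up to that degree, on each interval. Using it changes $f$ by at most $2\beta$. Rounding its scales and weights down to a grid of mesh $\Omega^{-C}$ is again negligible.

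This leaves $\exp(O(\log^3\Omega))$ candidates. For each, $\log L_f$ has Lipschitz constant $\Omega^C$ on $[-X,X]$, so $P_f$ can be evaluated by Riemann sums in time $\Omega^C$. We report the smallest value found. □

If $R=O(\sqrt{\log n})$ and $Q,1/\delta\le n^{O(1)}$, the running time is $n^{O(\log^2n)}$. By Theorem 3.3(i), symmetric unimodal contaminants admit no such algorithm on these data unless every problem in NP can be solved in quasi-polynomial time.
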